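# Dynamic Programming versus Flows, Matchings and Matroids

Claude

*Autonomous unpublished manuscript*

**Abstract**

Dynamic programming finds a minimum-weight labeling of a complete binary tree with $n$ nodes and $n$ labels in $O(n^3)$ operations. Reducing such problems to shortest paths is known to require size $n^{\Omega(\log n)}$. We determine for which other targets this loss occurs. Our reductions are exact projections: every weight of the target is a constant plus a sum of input weights, and the size is the number of non-constant weights. If the target class has gadgets for all Boolean relations, then size $n^3$ suffices. If it lacks a gadget for even one relation, then size $n^{\Omega(\log n)}$ is necessary, even when the reduction may take the best of $2^{n^{1-\varepsilon}}$ instances, for any fixed $\varepsilon>0$. The lower bound applies to minimum-cost flows, totally unimodular integer programs, matroid intersection, matchings in general graphs and linear matroid parity. It also yields a multilinear polynomial that has small monotone circuits but is not a polynomial-size monotone projection of the permanent.

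*Key words:* Dynamic programming, Projections, Gadgets, Complexity lower bounds

## 1. Introduction

By an optimization *problem* we mean a finite nonempty set $F\subset\mathbb N^E$ of feasible solutions over a finite set $E$ of elements. Given weights $w\in\mathbb R^E$, one has to minimize $\langle w,y\rangle$ over $y\in F$. Let $\mathrm{opt}(F,w)$ be the set of minimizers.

A dynamic programming (DP) algorithm is *pure* if its only operations are minimum and addition. It is *incremental* if, moreover, each addition has an input weight as an argument. An incremental DP algorithm is the same thing as a reduction to the shortest path problem in an acyclic graph whose edge lengths are input weights or zero. Jukna [11], building on Hrubeš and Yehudayoff [9], proved that such a reduction can require size $n^{\Omega(\log n)}$ for a problem that pure DP solves in $O(n^3)$ operations.

Combinatorial optimization has much stronger tools than shortest paths: flows, matchings, matroid intersection and linear matroid parity [10, 17]. Already the assignment problem requires exponentially large shortest path formulations, as shown by Fiorini and Pashkovich [4]. They proposed a systematic comparison of these modeling tools, and asked in particular for lower bounds for capacitated flows. This leads to the following question.

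- To which optimization problems can non-incremental dynamic programming be reduced efficiently?

We answer it for projections, in the sense of Valiant [18], and for the most basic non-incremental DP problem.

**The labeling problem.** Let $G$ be a graph with node set $V$, with $p\ge1$ edges and without isolated nodes. A *labeling* is a map $h:V\to[q]$. There is a variable $x_{uv,a,b}$ for each edge $uv$ and each pair of labels $a,b$ of its ends. The labeling $h$ *uses* the $p$ variables $x_{uv,h(u),h(v)}$, and $\chi_h$ is the 0-1 vector of these variables. The task is to compute
$$\mathrm{Lab}_{G,q}(x)=\min_h\,\langle\chi_h,x\rangle .$$
Let $T_d$ be the complete binary tree of depth $d$, with $n=2^{d+1}-1$ nodes. We write $\mathrm{Lab}_n$ for $\mathrm{Lab}_{T_d,n}$.

**Reductions.** A *projection* of a problem $F$ is a function
$$x\ \mapsto\ c_0+\min_{y\in F}\ \sum_{e\in E}\bigl(c_e+\lambda_e(x)\bigr)y_e .$$
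Here $c_0\in\mathbb R$, $c_e\in\mathbb R\cup\{+\infty\}$, and each $\lambda_e$ is a linear form with nonnegative integer coefficients. An infinite weight forbids the element. The *size* of the projection is the number of elements with $\lambda_e\ne0$; all other elements are free of charge.

A *reduction* of $\mathrm{Lab}_{G,q}$ to a class $\mathcal C$ of problems is a list of projections of members of $\mathcal C$, called *branches*, whose minimum equals $\mathrm{Lab}_{G,q}(x)$. Equality is only required when all entries of $x$ lie in $\{0,1,p+1\}$. The size of the reduction is the largest size of a branch.

**Gadgets.** A problem $F$ has a *gadget* for a nonempty relation $R\subseteq\{0,1\}^k$ if there are weights $w$ and elements $e_1,\dots,e_k$ such that
$$\{(y_{e_1},\dots,y_{e_k}) : y\in\mathrm{opt}(F,w)\}=R .$$
The problem is *$k$-universal* if it has a gadget for every such $R$. A class is *universal* if every nonempty relation, of every arity, has a gadget in some member. So if a class is not universal, then for some $k$ none of its members is $k$-universal.

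**Theorem 1.** *Pure DP solves $\mathrm{Lab}_n$ in $O(n^3)$ operations. Let $\mathcal C$ be any class of problems.*

*(i) If $\mathcal C$ is universal, then $\mathrm{Lab}_n$ has a reduction to $\mathcal C$ with one branch and of size at most $n^3$.*

*(ii) Fix $k$ and $\varepsilon>0$. If no member of $\mathcal C$ is $k$-universal, then every reduction of $\mathrm{Lab}_n$ to $\mathcal C$ with at most $2^{n^{1-\varepsilon}}$ branches has size $n^{\Omega(\log n)}$.*

Thus one missing gadget of constant arity forces a superpolynomial lower bound, whatever the other properties of the target. The bound is attained, up to the constant in the exponent, by shortest paths. The classical tools do miss a gadget.

**Theorem 2.** *(i) The set of integer points of an integral box-TDI polytope in the nonnegative orthant is never 4-universal.*

*(ii) A linear matroid parity problem, over any field, is never 14-universal.*

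Item (i) covers bounded totally unimodular systems with integer right-hand sides, and hence paths, assignments and capacitated flows. It also covers the intersection of two arbitrary matroids and bounded integer submodular flows [3, 17]. Item (ii) covers perfect matchings in general graphs. For projections from $\mathrm{Lab}_n$, none of these problems is more than polynomially better than shortest paths.

**Corollary.** *(i) The polynomial $\sum_h\prod_{uv}x_{uv,h(u),h(v)}$ associated with $\mathrm{Lab}_n$ has monotone arithmetic circuits of size $O(n^3)$. Obtaining it from a permanent, or from the perfect matching polynomial of any graph, by substituting variables and nonnegative reals requires $n^{\Omega(\log n)}$ variable entries.*

*(ii) Suppose that the convex hull of the vectors $\chi_h$ of $\mathrm{Lab}_n$ is the image of $\{y:By\le b\}$ under an affine map with integer coefficients, where $B$ is totally unimodular and $b$ is integral. Then $B$ has $n^{\Omega(\log n)}$ rows.*

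The method extends to all graphs. Let $\mathrm{tw}(G)$ and $\mathrm{pw}(G)$ denote treewidth and pathwidth.

**Theorem 3.** *For every $k$ there are $c>0$ and $q_0$ with the following property. Let $G$ have $n$ nodes, none isolated, and let $q\ge\max\{q_0,(n+1)^4\}$. Then every one-branch reduction of $\mathrm{Lab}_{G,q}$ to a problem that is not $k$-universal has size at least*
$$q^{\,c\cdot\max\{\mathrm{tw}(G),\ \sqrt{\mathrm{pw}(G)}\}-2}.$$

The usual incremental algorithm, which remembers the labels in one bag of a path decomposition, has size at most $pq^{\mathrm{pw}(G)+1}$. So if the labeling problems on a family of graphs have one-branch reductions of size polynomial in $n$ and $q$ to some non-universal class, then the family has bounded pathwidth, and incremental DP already achieves polynomial size.

**Earlier work.** The lower bounds in [4, 9, 11] cut a source-target path at a node. So does the characterization of monotone algebraic branching programs by pathwidth, due to Komarath, Pandey and Rahul [12]. Solutions of a general problem have no such order, and we use an entropy argument instead. Grochow [5] and Mahajan and Saurabh [14] derived lower bounds for monotone projections of the permanent from extension complexity. That method does not apply here, because DP algorithms such as the one for $\mathrm{Lab}_n$ give small extended formulations [15].

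Theorem 1 follows from Lemmas 1, 2 and 6, and Theorem 2 from Lemmas 7 and 8. Theorem 3 is proved in Section 6. Throughout, we may assume $k\ge2$.

## 2. Upper bounds

**Lemma 1.** *(a) Pure DP solves $\mathrm{Lab}_n$ in $O(n^3)$ operations.*

*(b) For each integer $0\le\tau\le d$, it has a reduction to acyclic shortest paths with at most $n^{2^\tau}$ branches and of size $n^{O(d-\tau+1)}$.*

*(c) It has a one-branch reduction of size at most $n^3$ to every universal class.*

*Proof.* (a) Put $D(u,a)=0$ at the leaves, and
$$D(u,a)=\sum_{v\text{ child of }u}\ \min_b\,\{x_{uv,a,b}+D(v,b)\}\tag{1}$$
elsewhere. The optimum is the minimum of $D(\mathrm{root},a)$ over $a$.

(b) For a node of height $i$, recursion (1) unfolds into a formula with at most $(4n)^i$ occurrences of variables. Take one branch for each labeling of the nodes of depth less than $\tau$. Each branch is then a formula of size $n^{O(d-\tau+1)}$. Replace additions by series connections and minima by parallel connections.

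(c) Take a gadget for the relation consisting of all vectors $\chi_h$. It has weights $w$ and an element $e_\alpha$ for each of the fewer than $n^3$ variables $x_\alpha$. Put $c_e=Kw_e$ and $c_0=-K\min_y\langle w,y\rangle$, and add $x_\alpha$ to the weight of $e_\alpha$. The costs of the $w$-optimal solutions are exactly the numbers $\langle\chi_h,x\rangle$. For large $K$, all other solutions cost more than $p(p+1)$. ∎

Lemma 6 will show that the exponent in (b) has the right order whenever $d-\tau$ exceeds a constant.

## 3. Projections and gadgets

As in [11], we pass from solving a problem to creating its solutions. Consider a triple $(F,w,\Lambda)$, where $\Lambda$ is a nonnegative integer matrix with a row for each variable and a column for each element. The triple *creates* the vectors $\Lambda y$ with $y\in\mathrm{opt}(F,w)$. An element *carries* the variables in the support of its column. We allow infinite weights as long as the optimum is finite. Since $F$ is finite, they can always be replaced by large real ones.

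A *system* for $(G,q)$ is a list of triples, again called branches, that together create all vectors $\chi_h$ and no others. Its size is the largest number of nonzero columns in a branch.

**Lemma 2.** *A reduction of $\mathrm{Lab}_{G,q}$ with $L$ branches and of size $m$ gives a system for $(G,q)$ with at most $L$ branches and of size at most $m$, using only problems that occur in the reduction.*

*Proof.* In each branch, write the cost of a solution $y$ that avoids the forbidden elements as $c(y)+\langle\Lambda y,x\rangle$. The all-0 input shows that $c(y)\ge0$. The all-1 input shows that $c(y)+\|\Lambda y\|_1\ge p$. Call $y$ *tight* if the latter is an equality.

Let $y$ be tight. Set $x$ to $0$ on the support of $\Lambda y$ and to $p+1$ elsewhere. Then $\mathrm{Lab}_{G,q}(x)\le c(y)\le p$, so $\chi_g\le\Lambda y$ for some labeling $g$. Since $\|\Lambda y\|_1\le p$, we get $\Lambda y=\chi_g$ and $c(y)=0$.

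Conversely, given $h$, set $x$ to $1$ on the variables used by $h$ and to $p+1$ elsewhere. Some solution $y$ has cost $p$ on this input. It is tight, because all entries of $x$ are at least $1$. Hence $\Lambda y=\chi_g$ with $\langle\chi_g,x\rangle=p$, which forces $g=h$.

Discard the branches without tight solutions. In the others, take the weights $w$ given by the all-1 input. The optimal solutions are then exactly the tight ones. ∎

Fix a system. For every labeling $h$, choose one branch and one optimal solution $y(h)$ in it with $\Lambda y(h)=\chi_h$. For each edge $j$, exactly one element in the support of $y(h)$ carries the variable that $h$ uses on $j$. Call this element $e_j(h)$. Within a branch of size $m$, it has at most $m$ possible values.

The following configuration produces gadgets. Let $v$ be a node, let $j_1,\dots,j_k$ be edges, and let $P_i$ be a path from $v$ to an end of $j_i$. A *$k$-cube* is a family of labelings $h^S$, $S\subseteq[k]$, all assigned to the same branch, such that for every $i\in[k]$:

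- **(A)** $e_{j_i}(h^S)$ is the same element $f_i$ for all $S\ni i$;
- **(B)** if $i\notin S$ and $i\in S'$, then $h^S$ and $h^{S'}$ differ at every node of $P_i$.

**Lemma 3.** *If a branch $(F,w,\Lambda)$ has a $k$-cube, then $F$ is $k$-universal.*

*Proof.* View a nonempty relation $R$ as a family of subsets of $[k]$. Let $U$ be the union of the supports of the solutions $y(h^S)$ with $S\in R$, and forbid all elements outside $U$. The new optimal solutions are the old ones supported in $U$. We show that $f_1,\dots,f_k$ form a gadget for $R$.

Let $\alpha_i$ be the variable that $h^{[k]}$ uses on $j_i$. The element $f_i$ carries it with coefficient $1$. By (A) and (B), the labeling $h^S$ uses $\alpha_i$ if and only if $i\in S$. Therefore no element of $U$ other than $f_i$ carries $\alpha_i$.

Take a new optimal solution $y$, and let $\Lambda y=\chi_g$. By the previous paragraph, $y_{f_i}$ is $1$ if $g$ uses $\alpha_i$ and is $0$ otherwise. In particular, $y(h^S)$ gives the pattern $S$ for each $S\in R$. It remains to exclude all other patterns.

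Every variable used by $g$ is carried by an element of $U$. So for each edge there is an $S\in R$ such that $g$ and $h^S$ agree at both its ends. In particular, $g(v)=h^{S_0}(v)$ for some $S_0\in R$.

Fix $i$ and a node $u$ of $P_i$. By (B), either all sets $S\in R$ with $h^S(u)=g(u)$ contain $i$, or none does. The same alternative holds at consecutive nodes of $P_i$, since one set $S$ serves both. Hence a set $S\in R$ for which $h^S$ agrees with $g$ on $j_i$ contains $i$ exactly when $S_0$ does. So $g$ uses $\alpha_i$ if and only if $i\in S_0$, and the pattern of $y$ is $S_0$. ∎

## 4. Lower bound

The idea is as follows. If elements from $k$ disjoint subtrees reveal little about the labels outside their own subtrees, then we can find a cube. Otherwise, in some subtree, every element reveals a constant fraction of a label from outside. We move into that subtree and repeat. The main task is to choose the conditioning so that these gains add up.

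From now on, $h$ is a uniformly random labeling, $e_j=e_j(h)$, and $h(X)$ is the restriction of $h$ to a node set $X$. Logarithms, entropy $H$ and mutual information $I$ are taken to base $q$, unless another base is shown. Besides the chain rule and data processing [2], we use two standard consequences of them.

- **(E1)** If $X_1,\dots,X_r$ are independent, then $\sum_iI(X_i;Y)\le I(X_1,\dots,X_r;Y)$.
- **(E2)** If an event has probability $\rho$ under the joint law of $(X,Y)$, and at most $\rho_0$ under the product of the marginals, then $\rho\log(1/\rho_0)\le I(X;Y)+\log2$.

Put
$$\delta=\frac1{k4^k},\qquad \eta=\frac{\delta}{2k},\qquad \gamma=\frac{\eta}{2^k},\qquad s=\lceil\log_2k\rceil .$$
In this section we fix a system for $(T_d,q)$, where $q>2^{1/\delta}$ and $q\ge(d+1)^2$. By *side information* we mean a finite random variable $Z$, jointly distributed with $h$, that determines the branch of $h$. For chosen edges $j_1,j_2,\dots$, write $f_i=e_{j_i}$ and $f_S=(f_i)_{i\in S}$.

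**Lemma 4.** *Let $Z$ be side information, and let $P_i$ be a path from a common node $v$ to an end of $j_i$, for $i\in[k]$. If*
$$I\bigl(h(P_i);Z,f_S\bigr)\le\delta\qquad\text{for all } S\subseteq[k] \text{ and } i\notin S,$$
*then some branch has a $k$-cube.*

*Proof.* Sample $(h,Z)$. Then, independently for each $S$, sample $h^S$ from the conditional law of $h$ given the observed value of $(Z,f_S)$. All these labelings belong to the same branch and satisfy (A). Also, $(h^S,Z,f_S)$ has the same law as $(h,Z,f_S)$.

Let $i\in S'\setminus S$. Given $(Z,f_S)$, the labeling $h^S$ is independent of $h^{S'}$. So $I(h^S(P_i);h^{S'})\le\delta$. Two independent uniform labelings agree somewhere on $P_i$ with probability at most $(d+1)/q\le q^{-1/2}$. By (E2), the labelings $h^S$ and $h^{S'}$ agree somewhere on $P_i$ with probability at most $2(\delta+\log2)<4\delta$.

There are $k4^{k-1}=1/(4\delta)$ triples $(i,S,S')$ with $i\in S'\setminus S$. Hence (B) holds with positive probability. ∎

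Let $V_v$ be the node set of the subtree rooted at $v$. Call a pair $(v,Z)$ *good* if $Z$ is side information and $I(h(V_v);Z)\le\delta/2$.

**Lemma 5.** *Suppose that no branch has a $k$-cube. Let $(v,Z)$ be good, where $v$ has height at least $s+1$. Then there is a good pair $(v',Z')$, with $v'$ a descendant of $v$ at distance $s+1$, such that*
$$H(e_j\mid Z)\ \ge\ H(e_j\mid Z')+\gamma$$
*for every edge $j$ of the subtree rooted at $v'$.*

*Proof.* Choose distinct descendants $u_1,\dots,u_k$ of $v$ at distance $s$. For $S\subseteq[k]$, put
$$O_S=V_v\setminus\bigcup_{i\in S}V_{u_i}.$$
We try to choose edges $j_1,j_2,\dots$ one after another, with $j_i$ in the subtree of $u_i$, so that after $t$ choices
$$I\bigl(h(O_S);Z,f_S\bigr)\le\delta/2+|S|\eta\qquad\text{for all }S\subseteq[t].\tag{2}$$
For $t=0$ this holds because $(v,Z)$ is good. Note that the right-hand side never exceeds $\delta$.

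We cannot make all $k$ choices. Indeed, the path from $v$ to an end of $j_i$ lies in $O_S$ whenever $i\notin S$, so Lemma 4 would give a cube. Thus, for some $t\le k$, we have chosen $j_1,\dots,j_{t-1}$, and no edge in the subtree of $u_t$ can serve as $j_t$.

For $S\subseteq[t-1]$, write $O'_S=O_{S\cup\{t\}}$. Then $O_S$ is the disjoint union of $O'_S$ and $V_{u_t}$. For every edge $j$ in the subtree of $u_t$, there is a set $S\subseteq[t-1]$ with
$$I\bigl(h(O'_S);Z,f_S,e_j\bigr)>\delta/2+(|S|+1)\eta .$$
By (2), we also have $I(h(O'_S);Z,f_S)\le\delta/2+|S|\eta$. The chain rule gives
$$I\bigl(h(O'_S);e_j\mid Z,f_S\bigr)>\eta .\tag{3}$$

The set $S$ may depend on $j$. To treat all edges at once, let $\sigma$ be a uniformly random subset of $[t-1]$, independent of $(h,Z)$, and put
$$Z'=\bigl(Z,\ \sigma,\ f_\sigma,\ h(O'_\sigma)\bigr).$$
Then $H(e_j\mid Z')$ is the average over $S\subseteq[t-1]$ of $H(e_j\mid Z,f_S,h(O'_S))$. Every term is at most $H(e_j\mid Z)$, and by (3) some term is smaller than this by at least $\eta$. Hence $H(e_j\mid Z')\le H(e_j\mid Z)-\gamma$ for all edges $j$ in the subtree of $u_t$.

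It remains to find $v'$. Since $h(V_{u_t})$ and $h(O'_S)$ are independent,
$$I\bigl(h(V_{u_t});Z,f_S,h(O'_S)\bigr)=I\bigl(h(V_{u_t});Z,f_S\mid h(O'_S)\bigr)\le I\bigl(h(O_S);Z,f_S\bigr)\le\delta .$$
Averaging over $S$ gives $I(h(V_{u_t});Z')\le\delta$. By (E1), one of the two children $v'$ of $u_t$ satisfies $I(h(V_{v'});Z')\le\delta/2$. ∎

**Lemma 6.** *Let $\tau\ge0$ be an integer. If the system has at most $q^{2^\tau}$ branches, and none of its problems is $k$-universal, then its size $m$ satisfies*
$$m\ge q^{\,c_k(d-\tau)-1},\qquad\text{where } c_k=\gamma/(s+1).$$

*Proof.* By Lemma 3, no branch has a $k$-cube. Put
$$\ell=\lceil\log_2(2/\delta)\rceil,\qquad r=\left\lfloor\frac{d-\tau-\ell-1}{s+1}\right\rfloor .$$
Since $\gamma(\ell+2)\le1$, it suffices to show that $\log m\ge r\gamma$. We may assume $r\ge1$.

Let $Z_0$ be the branch of $h$, so that $H(Z_0)\le2^\tau$. By (E1), one of the nodes $v_0$ at depth $\tau+\ell$ has $I(h(V_{v_0});Z_0)\le2^{-\ell}\le\delta/2$. Thus $(v_0,Z_0)$ is good.

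Apply Lemma 5 successively $r$ times, obtaining good pairs $(v_1,Z_1),\dots,(v_r,Z_r)$. The subtree of $v_r$ still contains an edge $j$, and this edge lies in all the earlier subtrees. Therefore
$$\log m\ \ge\ H(e_j\mid Z_0)\ \ge\ H(e_j\mid Z_r)+r\gamma\ \ge\ r\gamma .\qquad∎$$

To obtain Theorem 1(ii), assume $\varepsilon<1$ and apply Lemmas 2 and 6 with $q=n$ and $\tau=\lceil(1-\varepsilon)(d+1)\rceil$. Then $2^{n^{1-\varepsilon}}\le q^{2^\tau}$ and $d-\tau\ge\varepsilon d-2$.

## 5. Missing gadgets

We use the following result of Chervet, Grappe and Robert [1, Theorem 1.4]: the affine hull of every face of a box-TDI polyhedron is the solution set of a system $By=b$ with $B$ totally unimodular.

**Lemma 7.** *The set of integer points of an integral box-TDI polytope has no gadget for $R=\{0000,\,1101,\,1011,\,0111\}$.*

*Proof.* Suppose that it has one. The optimal solutions are the integer points of a face, and they span this face affinely. So their differences span $\ker B$ for a totally unimodular matrix $B$.

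The projection of $\ker B$ to the four gadget coordinates is the linear span of $R$. This span satisfies $z_1+z_2+z_3=2z_4$ and contains $(1,0,0,1/2)$. Hence the system
$$Bz=0,\qquad z_{e_1}=1,\qquad z_{e_2}=z_{e_3}=0$$
is solvable, and all its solutions have $z_{e_4}=1/2$. But a solvable totally unimodular system with an integer right-hand side has an integer solution. ∎

A *linear matroid parity* problem is given by pairs of vectors $a_e,b_e\in K^{2r}$ over a field $K$. Its feasible solutions are the sets of $r$ pairs whose vectors form a basis. Perfect matchings arise when $a_e$ and $b_e$ are the unit vectors of the two ends of an edge $e$. We use the standard Pfaffian expansion, going back to Lovász [13]:
$$\mathrm{Pf}\Bigl(\sum_eu_e\,(a_eb_e^{\top}-b_ea_e^{\top})\Bigr)=\sum_{|M|=r}\det(a_e,b_e:e\in M)\prod_{e\in M}u_e .\tag{4}$$
The missing relation comes from an annihilating polynomial, found by a dimension count of the kind used in [8].

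**Lemma 8.** *For every field $K$, some nonempty relation of arity 14 has no gadget in any linear matroid parity problem over $K$.*

*Proof.* Let $N$ be a $28\times28$ matrix of indeterminates, with its indices grouped into 14 pairs. For $S\subseteq[14]$, let $N_S$ be the principal submatrix on the pairs in $S$. There are $16369$ sets $S$ with $|S|\ge2$. For each family $\mathcal S$ of exactly $8184$ of them, form the product $\prod_{S\in\mathcal S}\det N_S$.

There are more than $2^{16000}$ such families. Each product has degree less than $2^{18}$ in $784$ variables, so the products lie in a space of dimension at most $2^{18\cdot784}=2^{14112}$. Hence there is an identity
$$\sum_{\mathcal S}\beta_{\mathcal S}\prod_{S\in\mathcal S}\det N_S=0\tag{5}$$
with coefficients in $K$, in which some $\beta_{\mathcal S_0}$ is nonzero. Let $R$ consist of the empty set, the singletons, and the members of $\mathcal S_0$.

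Suppose that real weights $w$ and elements $e_1,\dots,e_{14}$ form a gadget for $R$. These elements are distinct, because $R$ contains the singletons. Take indeterminates $\xi_e$, and consider the finite sums of real powers of a symbol $z$ with coefficients in $K[\xi]$. They form an integral domain. The lowest exponent of $z$ defines a valuation $\nu$ on its field of fractions, with $\nu(0)=\infty$.

Put $u_e=\xi_ez^{w_e}$. Let $p_S$ be the part of the right-hand side of (4) that comes from the sets $M$ with $\{i:e_i\in M\}=S$. Distinct sets $M$ give distinct monomials in $\xi$, so nothing cancels. Thus $\nu(p_S)$ is the least weight of a feasible solution with pattern $S$. It follows that $p_\emptyset\ne0$, and that
$$\nu(p_S/p_\emptyset)=0\ \text{ for } S\in R,\qquad \nu(p_S/p_\emptyset)>0\ \text{ for } S\notin R.\tag{6}$$

Let $A$ be the matrix in (4) with the terms of $e_1,\dots,e_{14}$ omitted, so that $\mathrm{Pf}A=p_\emptyset$. Let $C$ be the matrix with the column pairs $u_{e_i}a_{e_i},\,b_{e_i}$, and let $C_S$ consist of the pairs with $i\in S$. Then
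$$\mathrm{Pf}\begin{pmatrix}A&C_S\\-C_S^\top&0\end{pmatrix}=\pm p_S .$$
To see this, note that the bordered matrix arises from the terms of $A$ by adding one new pair for each column of $C_S$, consisting of this column and a new unit vector. In (4), every nonzero term must contain all the new pairs.

Squaring and taking the Schur complement, we get $(p_S/p_\emptyset)^2=\det N_S$ for $N=C^\top A^{-1}C$. Substitute this $N$ into (5). By (6), the term of $\mathcal S_0$ has valuation $0$. Every other family has the same cardinality, and so contains a set outside $R$. Its term therefore has positive valuation. The sum cannot be zero, a contradiction. ∎

*Proof of the Corollary.* (i) The circuit is recursion (1), with $(\min,+)$ replaced by $(+,\times)$. A substitution of variables and nonnegative reals causes no cancellation. So the perfect matchings that avoid the zero entries, with $w=0$, form a system for $(T_d,n)$. Its size is the number of variable entries. Apply Lemmas 6 and 8.

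(ii) Let $Q=\{y:By\le b\}$, and let $\varphi$ be the affine map. Each coordinate $\varphi_\alpha$ has minimum $0$ on $Q$. An integer optimal dual solution writes it as $\varphi_\alpha(y)=\langle\mu_\alpha,b-By\rangle$, with $\mu_\alpha$ nonnegative and integral. Each $\chi_h$ is the image of a face of $Q$, and hence of an integer point. Choose an integer box containing one such point for each $h$. After an integer translation, this box lies in the nonnegative orthant.

Let $F$ consist of the integer pairs $(y,z)$ with $y$ in the box, $By+z=b$ and $z\ge0$. This is a bounded totally unimodular system. Take $w=0$, and let $\Lambda$ have the rows $(0,\mu_\alpha)$. The created vectors are integer points of $\varphi(Q)$, so they are exactly the vectors $\chi_h$. The size is at most the number of rows of $B$. Apply Lemmas 6 and 7. ∎

## 6. Other graphs

For graphs of large treewidth we find a cube directly, choosing its paths after the labelings have been sampled.

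Every graph $G$ has a *well-linked* set $W$ of at least $\mathrm{tw}(G)+1$ nodes: any two subsets of $W$ of the same size $r$ are joined by $r$ node-disjoint paths (Reed [16]; see also [7]). We need the following consequence.

- **(W)** For every node set $X$, two independent uniform nodes of $W$ are joined by a path avoiding $X$ with probability at least $1-3|X|/|W|$.

To check this, assume $|W|>3|X|$. Partition $W$ according to the components of $G-X$, with the nodes of $W\cap X$ as singletons. A union of classes and its complement in $W$ cannot both have more than $|X|$ nodes, because all paths between them meet $X$. If all classes had at most $|X|$ nodes, then some union would have between $|X|+1$ and $2|X|$ nodes, which is thus impossible. So some class has more than $|X|$ nodes. This class lies in a component of $G-X$ and misses at most $|X|$ nodes of $W$. This proves (W).

**Lemma 9.** *Let $G$ have $n$ nodes, and let $q\ge(n+1)^4$ and $q>2^{8k+4}$. If a one-branch system of size $m$ for $(G,q)$ has no $k$-cube, then*
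$$\mathrm{tw}(G)+1\le3k2^k\,(4k\log_qm+1).$$

*Proof.* Fix an incident edge for every node. Choose $v,v_1,\dots,v_k$ uniformly from $W$, independently of each other and of $h$. Let $j_i$ be the edge fixed for $v_i$, and put $f_i=e_{j_i}(h)$ and $Y_S=(v_i,f_i)_{i\in S}$. Independently for each $S$, sample $h^S$ from the conditional law of $h$ given $Y_S$. Condition (A) holds.

Given $Y_S$, call a label *likely* at a node $u$ if $h(u)$ takes it with conditional probability more than $q^{-1/2}$. Each node has at most $q^{1/2}$ likely labels. Let $X_S$ be the set of nodes at which $h^S$ takes a likely label, and let $\mu=\mathbb E|X_S|$.

Describing $X_S$ by its cardinality and its members gives $H(X_S)\le(1+\mu)\log(n+1)\le(1+\mu)/4$. Since the nodes $v_i$ are independent of $h$, we get
$$n-k\log m\ \le\ H(h^S\mid Y_S)\ \le\ \frac{1+\mu}4+n-\frac\mu2 .$$
Thus $\mu\le4k\log m+1$.

For each $i$, the union of the sets $X_S$ with $i\notin S$ is independent of $(v,v_i)$. We want a path $P_i$ from $v$ to $v_i$ that avoids this union. By (W), the probability that one of these $k$ paths does not exist is at most
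$$3k2^{k-1}(4k\log m+1)/|W| .$$
If the lemma fails, this is less than $1/2$.

Now let $S\ne S'$. Given $Y_S$, the labeling $h^S$ is independent of $h^{S'}$. So, for each node $u$, the probability that $h^S(u)=h^{S'}(u)$ and $u\notin X_S$ is at most $q^{-1/2}$. The sum over all $S,S',u$ is at most $4^knq^{-1/2}\le4^kq^{-1/4}<1/2$.

Hence, with positive probability, all the paths exist and no such agreement occurs. Then (B) holds, and we have a cube. ∎

*Proof of Theorem 3.* Lemma 2 gives a one-branch system of size at most the size $m$ of the reduction. Lemmas 3 and 9 give $\log m\ge\mathrm{tw}(G)/(12k^22^k)-1$. So we may assume that $\mathrm{tw}(G)<\sqrt{\mathrm{pw}(G)}$.

By a theorem of Groenland, Joret, Nadara and Walczak [6], a graph with $\mathrm{pw}(G)\ge(\mathrm{tw}(G)+1)d+2$ contains a subdivision of $T_d$. The largest integer $d$ satisfying this inequality is at least $\sqrt{\mathrm{pw}(G)}-3$. If $d<1$, the claimed bound is trivial for small $c$. So let $d\ge1$, and fix such a subdivision.

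Mark one edge on each path that replaces an edge of $T_d$. Call a variable *illegal* if it gives different labels to the ends of an unmarked edge of the subdivision, or if it gives a label other than $1$ to a node outside the subdivision. The labelings of $G$ that use no illegal variable correspond bijectively to the labelings of $T_d$. Under this correspondence, each marked edge has the same pair of labels as its edge of $T_d$.

Forbid all elements that carry an illegal variable, and keep only the rows of $\Lambda$ that belong to marked edges. This gives a system for $(T_d,q)$ of size at most $m$, with the same problem $F$. For $q_0$ large enough, Lemma 6 with $\tau=0$ yields
$$\log m\ \ge\ c_kd-1\ \ge\ c_k\sqrt{\mathrm{pw}(G)}-2 .\qquad∎$$

We do not know whether the square root in Theorem 3 can be removed. Our proofs also leave open approximate reductions, and reductions whose linear forms have arbitrary real coefficients. In both cases, a variable need not be carried by a unique element of a solution.
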